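# Two Geometries, One Momentum: Sharp Dimension-Free Bounds for Alternating Spectral and Sign Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** LionMuon (Bolatov et al., 2026) follows each spectral step with $P-1$ sign steps, all driven by one momentum buffer. Its known convergence bound loses polynomial factors in the period $P$ and the matrix size $m\times n$. We replace these factors by one logarithm of the horizon, for the same algorithm and under the same heavy-tailed assumptions. At balanced learning rates the smoothness constant improves by at least $\frac12\sqrt P\,(mn)^{1/4}$, up to that logarithm. The guaranteed number of orthogonalizations falls from $O(\varepsilon^{-(3\kappa-2)/(\kappa-1)})$ to $O(\varepsilon^{-2}\log(1/\varepsilon))$, and the nuclear and $\ell_1$ norms of the gradient become small at the same iterate. We prove that the logarithm cannot be removed from the bound. We also prove a lower bound for arbitrary deterministic schedules of spectral and sign steps. With exact gradients it shows that LionMuon is optimal among them up to a logarithm, and that on a two-norm stationarity task both pure Muon and pure Lion are slower by a factor of order $\sqrt{mn}$, again up to a logarithm.

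## 1 Introduction

The optimizer affects the cost of training a language model through both the number of steps and the price of each step. Many current optimizers move along the output of a linear minimization oracle (LMO),
$$W_{t+1}=W_t+\eta_t\operatorname*{arg\,min}_{\|S\|\le1}\langle \hat G_t,S\rangle ,$$
where $\hat G_t$ is a momentum estimate of the gradient. The entrywise maximum norm yields the cheap steps of Signum and Lion (Bernstein et al., 2018; Chen et al., 2023). The spectral norm yields the more expensive steps of Muon (Jordan et al., 2024).

Bolatov et al. (2026) alternate the two oracles and report lower losses than with either one alone. Their analysis has to control how far a step in one geometry moves the gradient in the other. They do this by norm equivalence, and they charge every past step as if it were the longest one. The resulting smoothness constant contains $\sqrt{mn}$ and grows with $P$. They remove the dimension only under an approximate density condition on the updates. This leaves a question:

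> *What does sharing one momentum between two geometries really cost, and can alternation provably beat both of its endpoints?*

Our main tool is that a function which is bounded below and smooth in each of two norms is also smooth across them, up to a logarithm.

**Contributions.**

- We prove a convergence bound with no explicit dimension (Theorem 1). The period is added to the momentum window, where the earlier bound multiplies the two. The new bound is never worse than the earlier one by more than an absolute constant.
- As a result, the period can be as long as the momentum window at no cost in sample complexity, and $\tilde O(\varepsilon^{-2})$ spectral steps suffice (Corollary 1).
- We show that the new smoothness term is sharp, including its logarithm (Theorem 2).
- We prove a lower bound for every deterministic way of mixing the two steps (Theorem 3), which separates LionMuon from both pure methods (Corollary 2).

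## 2 Related work

**Sign-based and spectral methods.** The usual analysis of normalized momentum combines a descent inequality with a split of the momentum error into drift and noise. It is due to Cutkosky and Mehta (2020), and we follow it. Heavy-tailed versions appear in Liu and Zhou (2025), Hübler et al. (2025), Kornilov et al. (2025) and Yu et al. (2026). Their exponent of $\varepsilon$ matches the lower bound of Zhang et al. (2020). Tight bounds for Muon were recently obtained by Zhang and Lin (2026), Hübler et al. (2026) and Tao et al. (2026). In all of these works a run uses a single norm.

**Optimizer switching.** The closest result, and the best we know for alternating spectral and sign steps, is Theorem 1 of Bolatov et al. (2026), restated in (2) below. Khaled et al. (2025) and Shen and Li (2026) mix full and blockwise orthogonalization. Without noise, their nuclear-norm bounds are governed by a harmonic mean of two smoothness constants, which lies between the two endpoints. Naganuma et al. (2026) choose between sign and spectral steps layer by layer.

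**Separate and joint smoothness.** For convex functions, blockwise smoothness implies joint smoothness (Nesterov, 2012). Without convexity, pure second derivatives control mixed differences only up to a logarithm. This is a classical phenomenon in the theory of separate smoothness begun by S. Bernstein (see Krantz, 1983), and $xy\log(x^2+y^2)$ is the standard example. Lemma 2 adapts the classical doubling argument for second differences (Zygmund, 1945), using the lower bound on $f$ to stop the doubling. Theorem 2 uses a smoothed form of the standard example.

**Lower bounds.** Theorem 3 builds on the one-dimensional constant-gradient resisting oracle of Chewi et al. (2023). We add a pair of coordinates in which spectral and sign steps decouple exactly.

## 3 Algorithm

### 3.1 Notation

On $\mathbb R^{m\times n}$ we use the trace inner product and the Frobenius norm $\|\cdot\|_F$. The spectral norm $\|\cdot\|_2$ has dual $\|\cdot\|_{\rm nuc}$, and the entrywise norm $\|\cdot\|_\infty$ has dual $\|\cdot\|_1$. They satisfy
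$$\|X\|_\infty\le\|X\|_2,\qquad \|X\|_{\rm nuc}\le\|X\|_1. \tag{1}$$
For a compact SVD $X=U\Sigma V^\top$ we put $\operatorname{msign}(X)=UV^\top$. The map $\operatorname{sign}$ acts entrywise, with $\operatorname{sign}(0)=0$. We write $g_t=\nabla f(W_t)$ for the gradient and $G_t=g_t+\epsilon_t$ for its stochastic estimate.

### 3.2 LionMuon

As in the main theorem of Bolatov et al. (2026), the matrix sign is exact and there is no weight decay.

> **Algorithm 1 (LionMuon; Bolatov et al., 2026).** Given $W_0$, a period $P$, rates $\eta_M,\eta_L>0$, and $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, set $M_{-1}=0$. For $t=0,\dots,T-1$:
> 1. $\hat G_t=\beta_1M_{t-1}+(1-\beta_1)G_t$.
> 2. If $P$ divides $t$, then $W_{t+1}=W_t-\eta_M\operatorname{msign}(\hat G_t)$. Otherwise $W_{t+1}=W_t-\eta_L\operatorname{sign}(\hat G_t)$.
> 3. $M_t=\beta_2M_{t-1}+(1-\beta_2)G_t$.

We treat the alternating case $2\le P<\infty$, with $T$ a multiple of $P$. Define
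$$\bar\eta=\frac{\eta_M+(P-1)\eta_L}{P},\qquad \theta=\frac{\eta_M}{P\bar\eta},\qquad \tau=\frac1{1-\beta_2},\qquad H=\tau+P .$$
Here $\theta\in(0,1)$ is the spectral share of the total step length, and $\tau$ is the momentum window.

## 4 Convergence analysis

Appendix A proves the upper bounds and Appendix B the lower bounds.

### 4.1 Assumptions

The assumptions are those of Bolatov et al. (2026).

**Assumption 1 (Smoothness and lower bound).** We have $f\ge f_\star$, and there are $L_2,L_\infty>0$ such that for all $W,W'$,
$$\|\nabla f(W)-\nabla f(W')\|_{\rm nuc}\le L_2\|W-W'\|_2,\qquad \|\nabla f(W)-\nabla f(W')\|_1\le L_\infty\|W-W'\|_\infty .$$
We put $\Delta_0=f(W_0)-f_\star$.

**Assumption 2 (Bounded $\kappa$-th moment).** For some $\kappa\in(1,2]$, conditionally on the past, $\mathbb E\epsilon_t=0$ and $\mathbb E\|\epsilon_t\|_F^\kappa\le\sigma^\kappa$.

**Assumption 3 (Noise norm equivalence).** Every linear combination $Z$ of the $\epsilon_t$ satisfies $\mathbb E\|Z\|_{\rm nuc}\le\rho_{\rm nuc}\mathbb E\|Z\|_F$ and $\mathbb E\|Z\|_1\le\rho_1\mathbb E\|Z\|_F$.

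### 4.2 Convergence bound

Let $\bar\rho=\theta\rho_{\rm nuc}+(1-\theta)\rho_1$. Define the period-averaged gradient norm and the noise term by
$$\mathcal A_i=\theta\,\mathbb E\|g_{iP}\|_{\rm nuc}+\frac{1-\theta}{P-1}\sum_{j=1}^{P-1}\mathbb E\|g_{iP+j}\|_1,\qquad \mathcal N=\bar\rho\sigma\Big(\frac{4\beta_1}{\beta_2}\tau^{-\frac{\kappa-1}{\kappa}}+2\Big|1-\frac{\beta_1}{\beta_2}\Big|\Big).$$
In this notation, Bolatov et al. (2026) prove
$$\min_i\mathcal A_i\le\frac{\Delta_0}{\bar\eta T}+4\bar\eta\,\bar L\tau+\mathcal N+\mathcal I, \tag{2}$$
where
$$\bar L=\theta\,\frac{\max\{\eta_M,\sqrt{mn}\,\eta_L\}}{\bar\eta}L_2+(1-\theta)\frac{\max\{\eta_M,\eta_L\}}{\bar\eta}L_\infty,\qquad \mathcal I=\frac{2\beta_1\tau\max\{\eta_M,\eta_L\}\,\mathbb E\|g_0-M_0\|_1}{\beta_2\bar\eta T}.$$

The quantity $\mathcal A_i$ measures the two norms at different iterates. We also control them at a common iterate, through
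$$\|G\|_{\rm mix}=\theta\|G\|_{\rm nuc}+(1-\theta)\|G\|_1 .$$

**Theorem 1 (Dimension-free convergence bound).** *Let Assumptions 1–3 hold, and define*
$$\hat L=\big(\theta\sqrt{L_2}+(1-\theta)\sqrt{L_\infty}\big)^2,\qquad L_\times=\theta(1-\theta)\sqrt{L_2L_\infty}\le\frac{\hat L}4,\qquad \tilde L=\hat L+L_\times\ln\Big(1+\frac TH\Big).$$
*Then for all parameters of Algorithm 1,*
$$\max\Big\{\frac PT\sum_{i<T/P}\mathcal A_i,\ \ \frac1T\sum_{t<T}\mathbb E\|g_t\|_{\rm mix}\Big\}\le\frac{4\Delta_0}{\bar\eta T}+30\,\bar\eta\,\min\big\{\tilde L(\tau+P),\ \bar L\tau\big\}+\mathcal N. \tag{3}$$

The second entry of the minimum recovers (2) up to absolute constants, without the term $\mathcal I$. The first entry is the improvement. Since $\eta_M/\bar\eta=P\theta$ and $\eta_L/\bar\eta\ge1-\theta$,
$$\bar L\ge P\theta^2L_2,\qquad \bar L\ge\theta(1-\theta)\big(\sqrt{mn}\,L_2+PL_\infty\big)\ge2\sqrt P\,(mn)^{1/4}L_\times . \tag{4}$$
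Call the rates *balanced* if $\theta\sqrt{L_2}=(1-\theta)\sqrt{L_\infty}$. For balanced rates, (4) gives
$$\bar L/\hat L\ \ge\ \max\big\{\tfrac14P,\ \tfrac12\sqrt P\,(mn)^{1/4}\big\},$$
whatever the values of $L_2$ and $L_\infty$.

**Corollary 1 (Parameters and complexity).** *Fix $\theta$, $P$ and $\varepsilon>0$ with $K=\hat L\Delta_0/\varepsilon^2\ge\frac12$. Choose*
$$\tau=\max\Big\{2,\Big(\frac{16\bar\rho\sigma}{\varepsilon}\Big)^{\frac\kappa{\kappa-1}}\Big\},\qquad \beta_1\le\beta_2\ \text{ with }\ \bar\rho\sigma\Big(1-\frac{\beta_1}{\beta_2}\Big)\le\frac\varepsilon8,\qquad \bar\eta=\sqrt{\frac{2\Delta_0}{15\tilde LHT}} .$$
*Then the left side of (3) is at most $\varepsilon$ for a horizon $T=O\big((\tau+P)K\ln(2+K)\big)$. In particular:*

- *For every $P\le\lceil\tau\rceil$,*
$$T=O\Big(\hat L\Delta_0\max\Big\{\frac{(\bar\rho\sigma)^{\frac\kappa{\kappa-1}}}{\varepsilon^{\frac{3\kappa-2}{\kappa-1}}},\frac1{\varepsilon^2}\Big\}\ln(2+K)\Big).$$
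- *For $P=\lceil\tau\rceil$, only $O\big(K\ln(2+K)\big)$ of the steps are spectral.*

If $K<\frac12$, then $\|g_0\|_{\rm mix}<\varepsilon$ already, by Lemma 1.

**Two accuracies at once.** Given targets $\varepsilon_M$ and $\varepsilon_L$, take $\theta=\varepsilon_L/(\varepsilon_M+\varepsilon_L)$ and $\varepsilon=\theta\varepsilon_M$. Corollary 1 then gives
$$\frac1T\sum_{t<T}\mathbb E\Big[\frac{\|g_t\|_{\rm nuc}}{\varepsilon_M}+\frac{\|g_t\|_1}{\varepsilon_L}\Big]\le1,\qquad\text{with}\quad K=\Delta_0\Big(\frac{\sqrt{L_2}}{\varepsilon_M}+\frac{\sqrt{L_\infty}}{\varepsilon_L}\Big)^2. \tag{5}$$

### 4.3 Lower bounds

The logarithm in $\tilde L$ is needed even if every other term is multiplied by an arbitrarily large constant.

**Theorem 2 (The logarithm is necessary).** *Fix $P\ge2$, $\kappa\in(1,2]$ and $C\ge1$, and let $\beta_1=1-\frac1{60C}$. For every sufficiently large $\tau$ there are an instance satisfying Assumptions 1–3, balanced rates, and a horizon $T\sim\tau^{3/2}$ such that*
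$$\min\Big\{\min_i\mathcal A_i,\ \min_{t<T}\mathbb E\|g_t\|_{\rm mix}\Big\}\ \ge\ C\Big(\frac{\Delta_0}{\bar\eta T}+\mathcal N+\mathcal I\Big)+\frac{\bar\eta\,\tilde L(\tau+P)}{2000\,C}.$$

On these instances $L_\times=\hat L/4$ and $T/H\to\infty$. Hence no function $o(\ln(T/H))$ can replace the logarithm in (3).

Next we allow arbitrary schedules. A *spectral–sign method* subtracts $\eta_t\operatorname{msign}(\hat G_t)$ or $\eta_t\operatorname{sign}(\hat G_t)$ at each step. Here $\eta_t\ge0$, and $\hat G_t$ is a combination of $G_0,\dots,G_t$ with nonnegative weights that are not all zero. The step type, the rate and the weights may be any deterministic functions of the gradients seen so far. This class contains Muon, Lion, Signum and LionMuon under all learning-rate and momentum schedules.

**Theorem 3 (Lower bound for any mixing).** *Let $m,n\ge3$, $D=\sqrt{(m-1)(n-1)}$ and $L_2\le L_\infty\le D^2L_2$. Consider a spectral–sign method with exact gradients that takes at most $N_M$ spectral steps and $N_L$ sign steps. Suppose that $0<\gamma_M<\gamma_L<D\gamma_M$ and*
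$$\frac{(N_M+1)\gamma_M^2}{L_2}+\frac{(N_L+1)\gamma_L^2}{L_\infty}\le\frac\Delta{25}. \tag{6}$$
*Then some $f$ satisfying Assumption 1 with $\Delta_0\le\Delta$ has $\|g_t\|_{\rm nuc}=\gamma_M$ and $\|g_t\|_1=\gamma_L$ at every iterate.*

Suppose that $L_2<L_\infty<D^2L_2$. Take $N_M=N_L=T$ and $(\gamma_M,\gamma_L)$ proportional to $(\sqrt{L_2},\sqrt{L_\infty})$, with equality in (6). Then, for every $\theta$, all iterates satisfy
$$\|g_t\|_{\rm mix}=\sqrt{\frac{\hat L\Delta}{50(T+1)}} .$$
So $\hat L$ is the right constant. Without noise and with $P=O(1)$, Corollary 1 is optimal in this class up to its logarithm.

**Corollary 2 (Alternation beats both endpoints).** *Let $m,n\ge3$, $L_\infty=DL_2$, $\sigma=0$ and $K_0=L_2\Delta/\varepsilon^2\ge200$. Consider the task of reaching, for every $f$ satisfying Assumption 1 with $\Delta_0\le\Delta$, an iterate with*
$$\|g_t\|_{\rm nuc}\le\varepsilon\qquad\text{and}\qquad\|g_t\|_1\le\sqrt D\,\varepsilon .$$

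- *LionMuon with $P=2$ solves it in $O(K_0\ln K_0)$ steps.*
- *Every spectral–sign method that uses only one type of step needs more than $DK_0/450-1$ steps.*

### 4.4 Discussion

**Choice of the learning-rate ratio.** By smoothness, a well-sized spectral step lowers $f$ by at least $\|g_t\|_{\rm nuc}^2/(2L_2)$, and a sign step lowers it by at least $\|g_t\|_1^2/(2L_\infty)$. The task in Corollary 2 asks that both quantities fall below the same threshold. Balanced rates are the ones suited to this task, and they correspond to $\eta_M/\eta_L=(P-1)\sqrt{L_\infty/L_2}$. The regime $L_\infty\approx DL_2$ is close to the one measured by Bolatov et al. (2026), who report $L_\infty/L_2\approx10^3$ at width $768$.

**Choice of period $P$.** By (4), the horizon that (2) requires at fixed $\theta$ is at least of order $P\theta^2L_2\Delta_0\tau/\varepsilon^2$. The number of spectral steps it requires therefore stays of order $\varepsilon^{-(3\kappa-2)/(\kappa-1)}$ for every period. Corollary 1 reduces this to $\tilde O(\varepsilon^{-2})$. Large-batch Muon achieves that count for the nuclear norm alone. LionMuon achieves it at batch size one, together with the $\ell_1$ guarantee.

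**Dense updates.** Under their density approximation, Bolatov et al. (2026) obtain the constant $P\theta^2L_2+\frac P{P-1}(1-\theta)^2L_\infty$. It is at least $\hat L$ by Cauchy–Schwarz, and at most $P\hat L$. For $P\le\tau$, Theorem 1 therefore proves their refined bound, up to a logarithm and with no density condition. Theorem 2 shows that Assumptions 1–3 alone do not give it without the logarithm.

**Other noise models.** The proof of Theorem 1 is pathwise except for the estimate (10). Sharper estimates under structured noise, such as those of Yu et al. (2026) and Tao et al. (2026), can be used at that point without changing the other terms.

## 5 Conclusion

In the convergence bound, sharing one momentum between spectral and sign steps costs a logarithm of the horizon and no power of the dimension. The period is free up to the momentum window, and alternation can be polynomially faster than both pure methods.

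Several questions remain. Theorem 2 shows that inequality (3) is sharp, but it does not rule out a special tuning whose complexity avoids the logarithm. Theorem 3 concerns deterministic methods with exact gradients. We have not treated weight decay or the Newton–Schulz error.

## Appendix A. Missing proofs

Throughout, $F=f-f_\star\ge0$.

### A.1 Building-block lemmas

**Lemma 1 (Growth of the gap; standard).** *If $f$ is $L$-smooth for a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, then*
$$\|\nabla f(W)\|_\star\le\sqrt{2LF(W)},\qquad \sqrt{F(W+S)}\le\sqrt{F(W)}+\sqrt{L/2}\,\|S\|.$$

*Proof.* Smoothness gives $0\le F(W+S)\le F(W)+\langle\nabla f(W),S\rangle+\frac L2\|S\|^2$. Minimizing the right side over $S$ proves the first claim. By that claim, the right side is at most $(\sqrt{F(W)}+\sqrt{L/2}\,\|S\|)^2$. ∎

**Lemma 2 (Smoothness across two norms).** *Let $f\ge f_\star$ be $L$-smooth for $\|\cdot\|$ and $L'$-smooth for $\|\cdot\|'$. Let $R,r>0$, $F(W)\le R^2$ and $\sqrt{L'}\|S\|'\le r$. Then, in the dual of the first norm,*
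$$\|\nabla f(W+S)-\nabla f(W)\|_\star\le\sqrt L\,\omega(r),\qquad \omega(r):=r\big(10+3\ln(1+R/r)\big).$$
*The function $\omega$ is increasing and concave.*

*Proof.* Fix $Z$ with $\sqrt L\|Z\|\le r$, and let $\phi(x,y)=F(W+xZ+yS)/r^2\ge0$. Then $\partial_x\phi$ is $1$-Lipschitz in $x$, and $\partial_y\phi$ is $1$-Lipschitz in $y$. For $x,y>0$ define
$$\Gamma(x,y)=\frac{\phi(x,y)-\phi(x,0)-\phi(0,y)+\phi(0,0)}{xy}.$$

*Doubling the scale.* We have
$$\Gamma(2x,y)-\Gamma(x,y)=\frac{[\phi(2x,y)-2\phi(x,y)+\phi(0,y)]-[\phi(2x,0)-2\phi(x,0)+\phi(0,0)]}{2xy}.$$
Each bracket is a second difference in the first variable, so its absolute value is at most $x^2$. Thus $|\Gamma(2x,y)-\Gamma(x,y)|\le x/y$. By symmetry, $|\Gamma(x,2y)-\Gamma(x,y)|\le y/x$. Passing through $(2x,x)$ gives
$$|\Gamma(2x,2x)-\Gamma(x,x)|\le\tfrac32 .$$

*The largest scale.* Let $k=\lceil\log_2(1+R/r)\rceil$ and $h=2^k$, so that $\phi(0,0)\le h^2$. By Lemma 1, $\sqrt\phi$ grows by at most $1/\sqrt2$ per unit length along either axis. Hence
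$$\phi(h,h)+\phi(0,0)\le\big((1+\sqrt2)^2+1\big)h^2\le7h^2,\qquad \phi(h,0)+\phi(0,h)\le2\big(1+\tfrac1{\sqrt2}\big)^2h^2\le7h^2 .$$
Both sums are nonnegative, so $|\Gamma(h,h)|\le7$. It follows that $|\Gamma(1,1)|\le7+\frac32k$.

*Returning to gradients.* For $y\in\{0,1\}$ we have $|\partial_x\phi(0,y)-\phi(1,y)+\phi(0,y)|\le\frac12$. Therefore
$$\frac{|\langle\nabla f(W+S)-\nabla f(W),Z\rangle|}{r^2}=|\partial_x\phi(0,1)-\partial_x\phi(0,0)|\le8+\tfrac32k\le10+3\ln(1+R/r).$$
Taking the supremum over $Z$ proves the bound.

Finally, $r\ln(1+R/r)$ has first derivative $\ln(1+R/r)-\frac R{R+r}\ge0$ and second derivative $-\frac{R^2}{r(R+r)^2}<0$. ∎

For the rest of this appendix, set
$$a=\frac{\eta_M}P=\theta\bar\eta,\qquad b=\frac{(P-1)\eta_L}P=(1-\theta)\bar\eta,\qquad u=a\sqrt{L_2},\qquad v=b\sqrt{L_\infty}.$$
Then $(u+v)^2=\hat L\bar\eta^2$ and $uv=L_\times\bar\eta^2$. Take $R=\sqrt{\Delta_0}+(u+v)T$ in $\omega$. For real $j\ge0$ define
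$$\Omega_M(j)=u^2(j+P)+\min\big\{u\,\omega(v(j+P)),\ abL_\infty(j+P)\big\},$$
$$\Omega_L(j)=v^2(j+1)+\min\big\{v\,\omega(u(j+P)),\ abL_\infty(j+P)\big\}.$$
Both functions are positive, increasing and concave.

**Lemma 3 (Gradient drift).** *For $0\le s\le t\le T$ and $j=t-s$, on every trajectory,*
$$a\|g_t-g_s\|_{\rm nuc}\le\Omega_M(j),\qquad b\|g_t-g_s\|_1\le\Omega_L(j).$$
*If $j\le P$, the first bound holds with $\Omega_M(0)$.*

*Proof.* Write $W_t-W_s=S_M+S_L$, where $S_M$ collects the spectral steps and $S_L$ the sign steps. Among $j$ consecutive steps, at most $\lceil j/P\rceil$ are spectral, and at most $j-\lfloor j/P\rfloor\le(j+1)(P-1)/P$ are sign steps. So
$$\|S_M\|_2\le a(j+P),\qquad\|S_L\|_\infty\le b(j+1)\le b(j+P).$$
Both $W_s$ and $W_s+S_M$ are obtained from $W_0$ by adding a subset of the $T$ steps. Applying Lemma 1 to each of those steps in its own norm gives $\sqrt F\le R$ at both points.

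Now follow the path $W_s\to W_s+S_M\to W_t$.

- In the nuclear norm, the first leg changes the gradient by at most $L_2\|S_M\|_2$. The second changes it by at most $\sqrt{L_2}\,\omega(v(j+P))$ by Lemma 2, and also by at most $L_\infty\|S_L\|_\infty$ by (1).
- In the $\ell_1$ norm, the first leg changes the gradient by at most $\sqrt{L_\infty}\,\omega(u(j+P))$ by Lemma 2, and also by at most $L_\infty\|S_M\|_2$ by (1). The second changes it by at most $L_\infty\|S_L\|_\infty$.

Multiplying by $a$ and $b$ respectively proves the two bounds. If $j\le P$, there are at most one spectral step and $P-1$ sign steps. Then $\|S_M\|_2\le aP$ and $\|S_L\|_\infty\le bP$, and the same argument gives $\Omega_M(0)$. ∎

**Lemma 4 (Drift over one window).** *Let $\Omega=\Omega_M(\tau)+\Omega_L(\tau)$, $Q=u^2H+v^2\tau$ and $\mathcal S=\bar\eta^2\min\{\tilde LH,\bar L\tau\}$. Then*
$$\Omega\le\frac{15}2\mathcal S+\frac{3\Delta_0}{8T},\qquad Q\le\frac32\mathcal S .$$

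*Proof.* We treat the two entries of the minimum in turn.

Let $z=R/((u+v)H)$. Then $\ln(1+R/(vH))\le\ln(1+z)+u/v$, and the same holds with $u$ and $v$ exchanged. Hence
$$\Omega\le H\big[4u^2+4v^2+20uv+6uv\ln(1+z)\big]\le7(u+v)^2H+6uvH\ln(1+z).$$
By the definition of $R$,
$$\ln(1+z)\le\ln\Big(1+\frac TH\Big)+\frac{\sqrt{\Delta_0}}{(u+v)(H+T)}.$$
Since $4uv\le(u+v)^2$ and $H+T\ge2\sqrt{HT}$, the last term contributes at most
$$\tfrac34(u+v)\sqrt{H\Delta_0/T}\le\tfrac38\big((u+v)^2H+\Delta_0/T\big).$$
So $\Omega\le\frac{15}2\bar\eta^2\tilde LH+\frac{3\Delta_0}{8T}$. Also $Q\le(u+v)^2H\le\bar\eta^2\tilde LH$.

For the second entry, note that $\bar L\bar\eta^2\ge Pu^2+\max\{PabL_\infty,v^2\}$ and $H\le\frac32P\tau$. Therefore
$$\Omega\le u^2H+2abL_\infty H+2v^2\tau\le5\bar\eta^2\bar L\tau,\qquad Q\le\tfrac32\bar\eta^2\bar L\tau .\qquad∎$$

### A.2 Proof of Theorem 1

Let $\eta_t$, $L_{(t)}$ and $\|\cdot\|_{(t)}$ be the rate, smoothness constant and dual norm that belong to step $t$.

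**Step 1: Descent.** Write $W_{t+1}=W_t-\eta_tU_t$. The matrix $U_t$ has primal norm at most one, and $\langle\hat G_t,U_t\rangle=\|\hat G_t\|_{(t)}$. So $\langle g_t,U_t\rangle\ge\|g_t\|_{(t)}-2\|g_t-\hat G_t\|_{(t)}$. Moreover,
$$\frac12\sum_{t<T}L_{(t)}\eta_t^2=\frac T2\Big(Pu^2+\frac P{P-1}v^2\Big)\le TQ.$$
Summing the smoothness inequality over all steps gives
$$\sum_{t<T}\eta_t\|g_t\|_{(t)}\le\Delta_0+TQ+2\sum_{t<T}\eta_t\|g_t-\hat G_t\|_{(t)}. \tag{7}$$

**Step 2: Momentum error.** We have $\hat G_t=\sum_{j\le t}c_jG_{t-j}$, where $c_0=1-\beta_1$ and $c_j=\beta_1(1-\beta_2)\beta_2^{j-1}$ for $j\ge1$. These weights satisfy
$$\sum_{j\ge0}c_j=1,\qquad\sum_{j\ge0}jc_j=\beta_1\tau,\qquad\sum_{j>t}c_j=\beta_1\beta_2^t.$$
With the convention $g_s=g_0$ for $s<0$,
$$g_t-\hat G_t=\underbrace{\sum_{j\ge0}c_j(g_t-g_{t-j})}_{\text{drift}}+\underbrace{\beta_1\beta_2^tg_0}_{\text{initialization}}-\underbrace{\sum_{j\le t}c_j\epsilon_{t-j}}_{\text{noise}}. \tag{8}$$
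We bound the contribution of each part to the last term of (7).

*Drift.* By Lemma 3 and Jensen's inequality, the drift has nuclear norm at most $\Omega_M(\tau)/a$ and $\ell_1$ norm at most $\Omega_L(\tau)/b$. The spectral rates sum to $aT$ and the sign rates sum to $bT$. So the drift contributes at most $2T\Omega$.

*Initialization.* Because $\beta_2^t$ decreases in $t$,
$$\sum_{t<T,\ P\mid t}\beta_2^t\le\min\Big\{1+\frac\tau P,\frac TP\Big\},\qquad\sum_{t<T,\ P\nmid t}\beta_2^t\le\frac{P-1}P\min\{\tau,T\}.$$
By Lemma 1, this part contributes at most
$$2\sqrt{2\Delta_0}\sum_{t<T}\beta_2^t\eta_t\sqrt{L_{(t)}}\le2\sqrt{2\Delta_0}\big(u\sqrt{HT}+v\sqrt{\tau T}\big)\le\Delta_0+4TQ. \tag{9}$$

*Noise.* As in Bolatov et al. (2026), write the noise part as
$$\frac{\beta_1}{\beta_2}\sum_{j\le t}(1-\beta_2)\beta_2^j\epsilon_{t-j}+\Big(1-\frac{\beta_1}{\beta_2}\Big)\epsilon_t .$$
The vector von Bahr–Esseen inequality (Hübler et al., 2025, Lemma 10) states that martingale differences $X_j$ in a Euclidean space satisfy $\mathbb E\|\sum_jX_j\|^\kappa\le2\sum_j\mathbb E\|X_j\|^\kappa$ for $\kappa\in(1,2]$. Since $\sum_j(1-\beta_2)^\kappa\beta_2^{\kappa j}\le\tau^{1-\kappa}$, it yields
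$$\mathbb E\Big\|\sum_{j\le t}c_j\epsilon_{t-j}\Big\|_{(t)}\le\rho_{(t)}\,\sigma\Big(\frac{2\beta_1}{\beta_2}\tau^{-\frac{\kappa-1}\kappa}+\Big|1-\frac{\beta_1}{\beta_2}\Big|\Big), \tag{10}$$
where $\rho_{(t)}$ is the matching constant of Assumption 3. So the noise contributes at most $T\bar\eta\mathcal N$ in expectation.

Adding the three parts of (8) to (7), we obtain
$$P\bar\eta\sum_i\mathcal A_i=\mathbb E\sum_{t<T}\eta_t\|g_t\|_{(t)}\le2\Delta_0+T\big(2\Omega+5Q+\bar\eta\mathcal N\big). \tag{11}$$

**Step 3: Both norms at every iterate.** Let $s$ be the start of a period. By Lemma 3,
$$a\sum_{j=0}^{P-1}\|g_{s+j}\|_{\rm nuc}\le\eta_M\|g_s\|_{\rm nuc}+P\,\Omega_M(0),\qquad b\|g_s\|_1\le\frac b{P-1}\sum_{j=1}^{P-1}\|g_{s+j}\|_1+\Omega_L(P).$$
Concavity and positivity give $\Omega_L(P)\le P\,\Omega_L(1)\le P\,\Omega_L(\tau)$. Also $b+\frac b{P-1}=\eta_L$. Summing over the periods,
$$\bar\eta\sum_{t<T}\|g_t\|_{\rm mix}\le\sum_{t<T}\eta_t\|g_t\|_{(t)}+T\Omega .$$
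By (11) and Lemma 4, both averages in (3) are at most
$$\frac1{\bar\eta}\Big(\frac{2\Delta_0}T+3\Omega+5Q\Big)+\mathcal N\le\frac{4\Delta_0}{\bar\eta T}+\frac{30\,\mathcal S}{\bar\eta}+\mathcal N.\qquad∎$$

### A.3 Proof of Corollary 1

The choices of $\tau$ and $\beta_1$ make each term of $\mathcal N$ at most $\varepsilon/4$. With the chosen $\bar\eta$, the other two terms of (3) sum to at most $2\sqrt{120\,\tilde L\Delta_0H/T}$. Since $L_\times\le\hat L/4$, this is at most $\varepsilon/2$ whenever $z=T/H$ satisfies
$$z\ge1920\,K\big(1+\tfrac14\ln(1+z)\big).$$
The inequality holds for all $z\ge z_0$, for some $z_0=O(K\ln(2+K))$. Take $T=P\lceil z_0H/P\rceil\le(z_0+1)H$.

If $P\le\lceil\tau\rceil$, then $H\le3\tau$. If $P=\lceil\tau\rceil$, then $H\le2P$, and so $T/P\le2(z_0+1)$. ∎

## Appendix B. Proofs of the lower bounds

Let $E$ be the matrix whose only nonzero entry is a one in position $(1,1)$. Let $J$ have zeros in the first row and first column, and ones elsewhere. With $D=\sqrt{(m-1)(n-1)}$, for all real $p,q$,
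$$\begin{aligned}\operatorname{msign}(pE+qJ)&=\operatorname{sign}(p)E+\operatorname{sign}(q)J/D,&\qquad\|pE+qJ\|_{\rm nuc}&=|p|+D|q|,\\ \operatorname{sign}(pE+qJ)&=\operatorname{sign}(p)E+\operatorname{sign}(q)J,&\|pE+qJ\|_1&=|p|+D^2|q|.\end{aligned}\tag{12}$$

### B.1 Proof of Theorem 2

We construct a saddle whose mixed derivative is logarithmically large. Skewed noise then drives the iterates back and forth across it, fast enough that the momentum averages the gradient away.

Put $\delta=1-\beta_1=\frac1{60C}$. All asymptotic statements are for $\tau\to\infty$ with $P$ and $\delta$ fixed, uniformly in $t\le T$. Let
$$T=P\lceil\tau^{3/2}/P\rceil,\qquad\Lambda=\ln(T/\tau),\qquad D=\lceil\Lambda^2\rceil,\qquad m=n=D+1 .$$
We may assume that $\Lambda\ge3$.

**Step 1: The objective.** Let $Z=D^{-3/2}J$, so that $\|Z\|_{\rm nuc}=D^{-1/2}$ and $\|Z\|_1=D^{1/2}$. With $x=\langle E,W\rangle$, $y=\langle Z,W\rangle$ and $z=x^2+y^2$, define
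$$f(W)=\phi(x,y)=xy\,\ell(z),\qquad\ell(z)=\ln\frac{\tau T+z}{\tau^2+z}.$$
We have $0\le\ell\le\min\{\Lambda,\tau T/z\}$, $|\ell'|\le1/z$ and $|\ell''|\le1/z^2$. In particular $|\phi|\le\tau T/2$, so we can take $\Delta_0\le\tau T$. Differentiating,
$$\phi_x=y\ell+2x^2y\ell',\qquad\phi_{xx}=6xy\ell'+4x^3y\ell'',\qquad\phi_{xy}=\ell+2z\ell'+4x^2y^2\ell'' .$$
Thus $|\phi_{xx}|,|\phi_{yy}|\le5$ and $|\phi_{xy}|\le\Lambda+3\le2\sqrt D$. In either norm, the smoothness constant of $f$ is at most
$$5\|E\|_\star^2+4\sqrt D\,\|E\|_\star\|Z\|_\star+5\|Z\|_\star^2.$$
So Assumption 1 holds with $L_2=10$ and $L_\infty=10D$. When $z\le\tau^2$ we have $\Lambda-\ln2\le\ell\le\Lambda$, and hence
$$|\phi_x-\Lambda y|\le3\tau,\qquad|\phi_y-\Lambda x|\le3\tau. \tag{13}$$

**Step 2: The rates.** Take $\eta_M=P$ and $\eta_L=\frac P{(P-1)\sqrt D}$. Then $\bar\eta=1+D^{-1/2}$ and $\theta=1/\bar\eta$. The rates are balanced, and
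$$\bar\eta\,\tilde LH=(10+o(1))\Lambda\tau. \tag{14}$$
Suppose that $\hat G_t$ is a combination of $E$ and $Z$ whose two coefficients both have sign $-s$. By (12), the step then adds $s(k_t^x,k_t^y)$ to $(x,y)$, where
$$(k_t^x,k_t^y)=P\,(1,D^{-1/2})\ \text{ on spectral steps},\qquad(k_t^x,k_t^y)=\tfrac P{P-1}(D^{-1/2},1)\ \text{ on sign steps}.$$
These numbers are at most $P$. Over one period, each of $k^x$ and $k^y$ sums to $P\bar\eta$.

**Step 3: The noise.** Let $A=\delta\tau$, and start at $x_0=y_0=A/2$. Let $w$ be the triangle wave between $-A$ and $A$ with slopes $\pm\bar\eta/3$ and $w(0)=A/2$. Its initial direction is set by a fair coin tossed before the run. The two possible waves $w^\pm$ differ by a quarter of their period, so
$$|w^+(t)|+|w^-(t)|=A\qquad\text{for all }t. \tag{15}$$
Let $\zeta_t$ be the sign of the right derivative of $w$ at $t$. Let the $\xi_t$ be independent of each other and of the coin, equal to $1$ with probability $\frac23$ and to $-2$ with probability $\frac13$. Define
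$$\epsilon_t=-B\,\zeta_t\xi_t\,(E+Z),\qquad B=5\Lambda A .$$
Since $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2=2$, Assumption 2 holds with $\sigma=\sqrt2B\|E+Z\|_F$. Assumption 3 holds with $\rho_\star=\|E+Z\|_\star/\|E+Z\|_F$. Therefore $\bar\rho\sigma=\sqrt2B\|E+Z\|_{\rm mix}=2\sqrt2B$, and
$$\mathcal N=(20\sqrt2+o(1))\,\delta^2\Lambda\tau,\qquad\frac{\Delta_0}{\bar\eta T}\le\tau,\qquad\mathcal I=O(\Lambda^2\sqrt\tau). \tag{16}$$
The last estimate uses $\|g_0-M_0\|_1=O(\sqrt D\,\Lambda\tau)$.

**Step 4: An auxiliary walk follows the wave.** Let $s_t=\zeta_t\operatorname{sign}(\xi_t)$. Define $\tilde x_t=A/2+\sum_{j<t}k_j^xs_j$, and define $\tilde y_t$ in the same way with $k^y$. Condition on the coin, so that $\mathbb Es_t=\zeta_t/3$.

Over a period of the algorithm in which $w$ does not turn, $\mathbb E\tilde x_t$ and $w(t)$ have the same increment. There are $O(\sqrt\tau)$ turns, and each period containing one adds an error $O(P)$. Hence $\mathbb E\tilde x_t=w(t)+O(\sqrt\tau)$, and likewise for $\tilde y_t$.

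Each of
$$\tilde x_t-\mathbb E\tilde x_t,\qquad\tilde y_t-\mathbb E\tilde y_t,\qquad\sum_{j<t}\zeta_j\xi_j$$
is a sum of independent centered terms with total variance $O(\tau^{3/2})$. By Kolmogorov's maximal inequality, with probability $1-o(1)$ all three are at most $\tau^{7/8}$ in absolute value for all $t\le T$. Call this event $\mathcal E$. On $\mathcal E$, both $\tilde x_t$ and $\tilde y_t$ equal $w(t)+o(\tau)$.

**Step 5: On $\mathcal E$, the algorithm equals the walk.** We argue by induction. Suppose that $(x_j,y_j)=(\tilde x_j,\tilde y_j)$ for all $j\le t$. Since $A\le\tau/60$, estimate (13) applies at these points. So both coefficients of $g_j=\phi_xE+\phi_yZ$ equal $\Lambda w(j)+o(\Lambda\tau)$.

For any real sequence $(h_j)$, summation by parts gives
$$\Big|\sum_{j<t}\beta_2^{t-1-j}h_j\Big|\le\max_{0\le s\le t}\Big|\sum_{s\le j<t}h_j\Big|.$$
One lobe of $w$ has area $3A^2/\bar\eta\le3A^2$. Comparing sums with integrals, every interval sum of $w(j)$ is at most $3A^2+T$ in absolute value. Every interval sum of $\zeta_j\xi_j$ is at most $2\tau^{7/8}$ in absolute value. Hence both coefficients of $M_{t-1}=\frac1\tau\sum_{j<t}\beta_2^{t-1-j}G_j$ have absolute value at most $3\delta\Lambda A+o(\Lambda\tau)$.

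Now consider $\hat G_t=(\beta_1M_{t-1}+\delta g_t)+\delta\epsilon_t$. The coefficients of the bracket have absolute value at most $4\delta\Lambda A+o(\Lambda\tau)$. Those of $\delta\epsilon_t$ have sign $-s_t$ and absolute value at least $5\delta\Lambda A$. For large $\tau$, both coefficients of $\hat G_t$ therefore have sign $-s_t$. By Step 2, $(x_{t+1},y_{t+1})=(\tilde x_{t+1},\tilde y_{t+1})$, which completes the induction.

**Step 6: Conclusion.** By (12), $\|g_t\|_{\rm nuc}\ge|\phi_x|$ and $\|g_t\|_1\ge\sqrt D\,|\phi_y|$. Restricting to $\mathcal E$ and averaging over the coin with (15) gives, for every $t<T$,
$$\theta\,\mathbb E\|g_t\|_{\rm nuc}\ge\big(\tfrac12-o(1)\big)\Lambda A,\qquad(1-\theta)\,\mathbb E\|g_t\|_1\ge\big(\tfrac12-o(1)\big)\Lambda A .$$
So the left side in the theorem is at least $(1-o(1))\,\delta\Lambda\tau$. By (14), (16) and $C\delta=\frac1{60}$, the right side equals
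$$\Big(\frac{20\sqrt2}{60}+\frac{600}{2000}+o(1)\Big)\delta\Lambda\tau,$$
which is below $0.8\,\delta\Lambda\tau$ for large $\tau$. ∎

### B.2 Proof of Theorem 3

**Step 1: Decoupling the two steps.** Let $U=E+J/D$ and $V=E+J$, and define
$$X=\frac{DE-J/D}{D-1},\qquad Y=\frac{J/D-E}{D-1}.$$
Then $\langle X,U\rangle=\langle Y,V\rangle=1$ and $\langle X,V\rangle=\langle Y,U\rangle=0$. Since $D\ge2$, formula (12) gives
$$\|X\|_{\rm nuc}\le3,\qquad\|Y\|_{\rm nuc}\le4/D,\qquad\|X\|_1\le4,\qquad\|Y\|_1\le3. \tag{17}$$
Set
$$G=\gamma_MX+\gamma_LY=\frac{D\gamma_M-\gamma_L}{D-1}\,E+\frac{\gamma_L-\gamma_M}{D(D-1)}\,J.$$
Both coefficients are positive. So $\operatorname{msign}(G)=U$ and $\operatorname{sign}(G)=V$, and therefore $\|G\|_{\rm nuc}=\langle G,U\rangle=\gamma_M$ and $\|G\|_1=\langle G,V\rangle=\gamma_L$.

Answer every query of the method with $G$. Each $\hat G_t$ is then a positive multiple of $G$, so $W_t=W_0-p_tU-q_tV$ with $p_t,q_t\ge0$. The values $p_t$ form a set $\mathcal Z_M$ of at most $N_M+1$ points. The values $q_t$ form a set $\mathcal Z_L$ of at most $N_L+1$ points. Both sets contain $0$.

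**Step 2: A one-dimensional interpolant.** Let $\mathcal Z\subset[0,\infty)$ contain $0$ and have at most $k$ points. For $\gamma,\mu>0$ define
$$\psi(x)=-\gamma x+\mu\int_0^{\max\{x,0\}}\operatorname{dist}(s,\mathcal Z)\,ds .$$
Then $\psi(0)=0$, the derivative $\psi'$ is $\mu$-Lipschitz, and $\psi'=-\gamma$ on $\mathcal Z$. For $x\ge0$, the set $\{s\in[0,x]:\operatorname{dist}(s,\mathcal Z)>h\}$ has measure at least $x-2kh$. Integrating over $h\in[0,x/(2k)]$ shows that the integral in $\psi$ is at least $x^2/(4k)$. Hence $\psi\ge-k\gamma^2/\mu$ on all of $\mathbb R$.

**Step 3: The objective.** Let $\psi_M$ and $\psi_L$ be this function for $(\mathcal Z_M,\gamma_M,L_2/25)$ and $(\mathcal Z_L,\gamma_L,L_\infty/25)$ respectively. Define
$$f(W)=\psi_M\big(\langle X,W_0-W\rangle\big)+\psi_L\big(\langle Y,W_0-W\rangle\big).$$
Then $f(W_0)=0$, and $f\ge-\Delta$ by (6). By (17), the spectral and entrywise smoothness constants of $f$ are at most
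$$\frac{9L_2+16L_\infty/D^2}{25}\le L_2\qquad\text{and}\qquad\frac{16L_2+9L_\infty}{25}\le L_\infty .$$
Finally, $\nabla f(W_t)=\gamma_MX+\gamma_LY=G$ at every iterate of Step 1. The method is deterministic, so its run on $f$ is exactly that run. ∎

### B.3 Proof of Corollary 2

For the upper bound, take $f_\star=f(W_0)-\Delta$ and apply (5) with $\varepsilon_M=\varepsilon$, $\varepsilon_L=\sqrt D\,\varepsilon$ and $P=\tau=2$. Then $K=4K_0$. The run is deterministic, so one of its $O(K_0\ln K_0)$ iterates meets both targets.

For the lower bound, apply Theorem 3 with $(\gamma_M,\gamma_L)=(2\varepsilon,3\varepsilon)$ and with $(\gamma_M,\gamma_L)=(3\varepsilon/\sqrt D,\,2\sqrt D\,\varepsilon)$. Both pairs are admissible because $D\ge2$. The first misses the nuclear target and the second misses the $\ell_1$ target. A method that solves the task must therefore violate (6) in both cases:
$$4(N_M+1)+\frac{9(N_L+1)}D>\frac{K_0}{25},\qquad\frac{9(N_M+1)}D+4(N_L+1)>\frac{K_0}{25}.$$
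If $N_M=0$, the first inequality and $K_0\ge200$ give $N_L+1>DK_0/450$. If $N_L=0$, the second gives $N_M+1>DK_0/450$. ∎
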